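# A Nearly Tight Lower Bound for Three-Dimensional Subspace Secant Methods with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subspace gradient method of Huo, Wu, Xia and Yao minimizes a quadratic model on the span of the current gradient, the last step and the previous gradient. A secant equation fixes part of the model and leaves three curvature entries to be estimated. In this paper, we determine up to logarithmic factors what better estimates can achieve under exact line search. We consider all deterministic rules that impose the secant equation at every iteration and compute their coefficients from function values and from the inner products among the three spanning vectors, including all earlier values of these scalars. For large condition number $\kappa$ and unrestricted dimension, every such rule needs at least of order $\kappa\log(1/\varepsilon)/\log^2\kappa$ iterations to reach a small relative accuracy $\varepsilon$ on some smooth strongly convex function. One rule in the class needs only $O(\kappa\log(1/\varepsilon))$ iterations. Thus the best exponent of $\kappa$ in this class is $1$, although the same subspace contains the steps of Nesterov's accelerated method.

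**Keywords:** subspace method; conjugate gradient method; secant equation; lower complexity bound

## 1. Introduction

Conjugate gradient (CG) methods treat the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

by the iteration $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Throughout, $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Its minimum is $f^*$, and $\kappa=L/\mu$.

Yuan and Stoer [1] obtained the direction by minimizing a quadratic model on $\operatorname{Span}\{g_{k+1},s_k\}$. Andrei [2] added a third vector, and Dai and Kou [3] introduced curvature estimates of Barzilai–Borwein type. The DSCG algorithm of Huo, Wu, Xia and Yao [4] is built on the subproblem

$$\min_{d\in\Omega_{k+1}}\ g_{k+1}^Td+\tfrac12d^TB_{k+1}d,\qquad \Omega_{k+1}=\operatorname{Span}\{g_{k+1},s_k,g_k\}. \tag{2}$$

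Here $B_{k+1}$ is positive definite and satisfies

$$B_{k+1}s_k=y_k^*:=y_k+\frac{\max\{z_k,0\}}{\|s_k\|^2}s_k,\qquad z_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k. \tag{3}$$

Equation (3) fixes three of the six entries of the projected matrix, and the other three are estimated adaptively. The steps obey the nonmonotone conditions of Zhang and Hager [5] with equal weights:

$$f_{k+1}\le C_k+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad C_k=\frac1{k+1}\sum_{j=0}^kf_j. \tag{4}$$

Theorem 2 of [4] asserts R-linear convergence with an unspecified factor. How small can this factor be made by better curvature estimates? The choice of such estimates is regarded as a central difficulty for subspace methods [6]. There is also reason to hope for a large gain. Written in terms of the points where gradients are evaluated, Nesterov's method [7] is

$$s_{k+1}=\beta s_k-\frac{1+\beta}{L}g_{k+1}+\frac\beta Lg_k\in\Omega_{k+1},$$

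and it needs only $O(\sqrt\kappa\log(1/\varepsilon))$ iterations.

Nemirovski and Yudin [8] proved the lower bound of order $\sqrt\kappa$ for general first-order methods and showed that several classical CG formulas do not attain it. Das Gupta et al. [9] gave computer-assisted bounds for the Polak–Ribière–Polyak and Fletcher–Reeves formulas. Kuruzov et al. [10] recently ruled out uniform acceleration for exact minimization of $f$ over certain subspaces, including the plane form of CG. These negative results concern prescribed ways of choosing the direction. They leave open what a freely designed model in (2) can do.

We consider exact line searches and arbitrary deterministic rules that always keep the secant equation and work from function values and inner products of the spanning vectors (Definition 1). For large $\kappa$, every horizon $N$ and every such rule, we construct a function in $O(N+\kappa)$ variables on which

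$$f_k-f^*\ge\frac14\exp\Big(-\frac{C_*\log^2\kappa}{\kappa}\,k\Big)(f_0-f^*),\qquad 0\le k\le N, \tag{5}$$

where $C_*$ is an absolute constant. We also show that the exponent in (5) is sharp up to a factor $O(\log^2\kappa)$.

Several known ideas enter the proof. In a plane, conjugacy determines the search direction; this fact underlies the nonconvex examples of Powell [11] and Diao [12]. The function is obtained from the interpolation theorem of Taylor et al. [13]. Distant iterations are coupled by a kernel of Hilbert-transform type, and the logarithm has the same origin as in triangular truncation [14]. The upper bound uses a telescoping argument in the spirit of Powell [15].

The article is arranged as follows. Section 2 defines the class of methods. Section 3 gives the construction and proves the lower and upper bounds. Section 4 applies them to iteration complexity and to DSCG. Section 5 discusses their scope.

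## 2. Preliminary

Line searches are exact, so $g_{k+1}^Ts_k=0$. The symbol $\hat y_k$ stands for either $y_k$ or $y_k^*$; all results hold for both choices. The *record* at iteration $k$ consists of the values $f_0,\dots,f_{k+1}$ and the Gram matrices of the triples $(g_{j+1},s_j,g_j)$ for $0\le j\le k$.

**Definition 1.** *A* secant rule *starts with $d_0=-g_0$ and, while $g_{k+1}\ne0$, sets*

$$d_{k+1}=a_kg_{k+1}+b_ks_k+c_kg_k, \tag{6}$$

*where $a_k,b_k,c_k$ are deterministic functions of the record such that*

$$g_{k+1}^Td_{k+1}<0,\qquad \hat y_k^Td_{k+1}=0. \tag{7}$$

These functions need not be continuous. They may depend on $k$, $n$, $\mu$, $L$ and the horizon.

**Lemma 1.** *Let $V\subseteq\Omega_{k+1}$ be a subspace containing $s_k$ and $g_{k+1}\neq0$. Suppose that $B_{k+1}$ is positive definite on $V$ and that $d^TB_{k+1}s_k=d^T\hat y_k$ for all $d\in V$. Then the minimizer on $V$ of the model in (2) satisfies (7).*

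**Proof.** The minimizer satisfies $w^T(g_{k+1}+B_{k+1}d_{k+1})=0$ for all $w\in V$. Taking $w=g_{k+1}$ shows that $d_{k+1}\ne0$. Taking $w=d_{k+1}$ and $w=s_k$ gives (7). $\square$

Hence every positive definite choice of the free entries in (2), computed from the record, gives a secant rule. So does every descent rule of the form (6), computed from the record, that satisfies the Dai–Liao condition $y_k^Td_{k+1}=-t_kg_{k+1}^Ts_k$ [16].

Since $0\ne\hat y_k\in\Omega_{k+1}$, conditions (7) determine $d_{k+1}$ up to a positive factor whenever $\dim\Omega_{k+1}=2$.

For a finite family of triples $(x_i,g_i,f_i)$ in a Euclidean space, put

$$E_{ij}=f_j-f_i-\langle g_i,x_j-x_i\rangle .$$

**Lemma 2.** *Suppose that $0<\mu\le L/2$ and that, for all $i,j$,*

$$E_{ij}\ge\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2. \tag{8}$$

*Then some $f\in\mathcal F_{\mu,L}$ satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

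**Proof.** By Theorem 4 of [13], such a function exists if and only if, for all $i,j$,

$$E_{ij}\ge\frac1{2(1-\mu/L)}\Big(\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}L\langle g_i-g_j,x_i-x_j\rangle\Big).$$

This follows from (8), because $\langle g_i-g_j,x_i-x_j\rangle=E_{ij}+E_{ji}\ge0$. $\square$

## 3. Proposed Construction

The trajectory consists of blocks of seven iterations. In six of them the direction is forced, since the subspace is a plane. Whatever the rule does in the remaining iteration, we steer it to a direction $-U_4$ with two properties.

First, it is a descent direction for the preceding gradients of the block, so a very long step along it is compatible with convexity. Second, some linear functional vanishes on $U_4$ and is positive on those gradients. The second property lets us obtain global convexity by choosing the inner products between distant iterations, which do not appear in the record.

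### 3.1. Gradient Selection

We first work in $\mathbb R^3$, with the dot product and its norm $|\cdot|$. The vectors $G_i$ will be gradients and the vectors $-U_i$ will be directions. Set

$$\begin{aligned}
&G_0=(30,0,0),&&G_1=(0,30,0),&&G_2=(-3,3,0),&&G_3=(1,9,100),\\
&U_0=(1,0,0),&&U_1=(1,1,0),&&U_2=(-9,1,0).
\end{aligned}$$

Call a unit vector $p=(p_1,p_2,p_3)$ *admissible* if

$$m:=G_3\cdot p=G_2\cdot p>0. \tag{9}$$

The vectors $-p$ are exactly the unit directions that (7) allows at $G_3$. We respond to $p$ in two ways.

**Case I:** $p_1+4p_2\ge1/4$. Put $\beta=1/4$.

**Case II:** $p_1+4p_2<1/4$. Put $\beta=-m-1/4$.

In both cases, let $q=G_3-mp$ and $\lambda=1-\beta m/|q|^2$, and define

$$U_3=mp,\qquad G_4=\lambda q,\qquad U_4=q-\beta p,\qquad G_5=U_5=G_4-\frac{G_4\cdot U_4}{|U_4|^2}U_4. \tag{10}$$

**Lemma 3.** *The following statements hold for every admissible $p$.*

*(i) $G_{i+1}\cdot U_i=0$ for $i\le4$, and $G_i\cdot U_i>0$ for $i\le5$. For $i=1,2,4,5$, the space $\operatorname{Span}\{G_i,U_{i-1},G_{i-1}\}$ is a plane containing $U_i$, and $U_i\cdot(G_i-G_{i-1})=0$.*

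*(ii) All $G_i$ and $U_i$ have norm at most $110$, and $1/5\le|G_5|\le4.6$. Moreover, $G_3\cdot U_3=|U_3|^2=m^2$ and $|G_4-G_3|^2\le2m^2$.*

*(iii) $G_j\cdot U_i\le0.45\,G_i\cdot U_i$ for $0\le i<j\le4$. Also, $G_j\cdot U_0\le4.7$ for $1\le j\le5$, and $G_j\cdot U_4\ge3$ for $0\le j\le4$.*

*(iv) There are linear functionals $\xi,\psi,\eta$, of norms at most $1/97$, $0.034$ and $6$ respectively, such that*

$$\xi(U_4)=1,\qquad\psi(U_4)=\eta(U_4)=0,\qquad\psi(G_0)=1,$$

$$|\psi(G_j)|\le0.2\quad(1\le j\le5),\qquad\eta(G_j)\ge1/25\quad(0\le j\le5).$$

**Proof.** Let $o=G_3-G_2/2=(2.5,7.5,100)$. Since $mp$ is the orthogonal projection of $G_2$ onto $\mathbb Rp$,

$$|q-o|=|G_3-o|=|G_2|/2=3/\sqrt2 .$$

The vector $u=U_4$ equals $q-p/4$ in Case I and $G_3+p/4$ in Case II. Hence $|u-o|<2.4$, and

$$0.1<u_1<4.9,\qquad u_2-u_1>1.6,\qquad\sqrt{u_1^2+u_2^2}<10.4,\qquad u_3>97. \tag{11}$$

Furthermore, $m<4.25$, both $|\beta|$ and $|\beta+m|$ lie in $[1/4,4.5]$, and $97<|q|<103$. Thus $|\lambda-1|<0.01$.

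(i) and (ii). The statements involving only the fixed vectors follow by substitution. In particular, $G_i\cdot U_i=30$ for $i=0,1,2$. Since $q\perp p$ and $G_3=q+mp$, the span for $i=4$ is $\operatorname{Span}\{p,q\}$, and

$$G_3\cdot U_4=|q|^2-\beta m=\lambda|q|^2=G_4\cdot U_4.$$

For $i=5$, the vector $G_5-G_4$ is a nonzero multiple of $U_4$, and $G_5\perp U_4$. The remaining claims follow from

$$|G_5|=\frac{\lambda|\beta||q|}{\sqrt{|q|^2+\beta^2}},\qquad|G_4-G_3|^2=m^2\Big(1+\frac{\beta^2}{|q|^2}\Big).$$

(iii) The products $G_j\cdot U_i$ with $i<j\le3$ belong to $\{-3,0,1,10\}$, and $G_4\cdot U_3=0$. From $|q-o|=3/\sqrt2$ we obtain

$$q\cdot U_0<4.63,\qquad q\cdot U_1\le13,\qquad q\cdot U_2\le-15+3\sqrt{41}<4.3.$$

After multiplication by $\lambda$, all three bounds stay below $13.5=0.45\cdot30$, and the first stays below $4.7$. Also, $G_5\cdot U_0\le|G_5|$. The last claim follows from (11) for $j\le2$, and from $\lambda|q|^2>3$ for $j=3,4$.

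(iv) Modulo multiples of $U_4$, we have

$$G_3\equiv(\beta+m)p,\qquad G_4\equiv G_5\equiv\lambda\beta p. \tag{12}$$

Put $\xi(w)=w_3/u_3$ and $\psi(w)=(w_1-u_1\xi(w))/30$. Their stated properties follow from (11), (12), $\psi(G_1)=0$ and $\psi(G_2)=-0.1$.

To define $\eta$, note that (9) gives $p_2>p_1$ and $4p_1+6p_2+100p_3=0$, so $|p_3|<0.08$. In Case II we must have $3p_1+4p_2\le-1/4$. Otherwise, comparison with $p_1+4p_2<1/4$ would give $-1/4<p_1<p_2<1/8$, contradicting $|p|=1$.

Let $\nu=1$ in Case I and $\nu=3$ in Case II, and put

$$\eta(w)=\nu w_1+4w_2-(\nu u_1+4u_2)\xi(w).$$

This functional has norm at most $6$, vanishes on $U_4$, and is at least $3$ on $G_0,G_1,G_2$. At $w=p$, its last term has modulus at most $5\cdot10.4\cdot0.08/97<0.05$. Therefore $\eta(p)\ge1/5$ in Case I and $\eta(p)\le-1/5$ in Case II. In both cases, $\beta$ and $\beta+m$ have the sNow (12) gives $\eta(G_j)\ge0.99/20>1/25$ for $j=3,4,5$. $\square$

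### 3.2. Description of the Trajectory

Fix a real number $M\ge10$ and arbitrary admissible vectors $p^0,\dots,p^J$. Put

$$T=\log M,\qquad\rho=e^{-1/M}>0.9,\qquad\omega(j)=\frac M{M+|j|}\ge\rho^{|j|}.$$

We will fix a small constant $\gamma$ and then large constants $K,D,\Lambda$, in this order. Constants implied by $O(\cdot)$ depend only on those already fixed. They never depend on $M$, $J$ or the vectors $p^r$.

Let $W=F_0\oplus\dots\oplus F_J$, where each $F_r$ is a copy of $\mathbb R^3$, and let $|\cdot|$ be the Euclidean norm of this direct sum. Section 3.1, applied to $p^r$, gives vectors $G_i^r,U_i^r\in F_r$ for $i\le5$ and functionals $\xi_r,\psi_r,\eta_r$.

For $r<J$, let $v^r=\rho G_0^{r+1}$, and define $\theta_r\in(0,1)$ and two further vectors by

$$\theta_r(1+\theta_r)=\frac{|G_5^r|^2}{|v^r|^2},\qquad G_6^r=G_5^r+(1+\theta_r)v^r,\qquad U_6^r=G_5^r+\theta_rv^r. \tag{13}$$

We now give $W$ a new inner product. With $\mathrm i=\sqrt{-1}$, Frullani's integral gives the kernel

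$$H(j)=\int_0^\infty e^{\mathrm ij\tau}\,\frac{e^{-\tau}-e^{-M\tau}}\tau\,d\tau=\log\frac{M-\mathrm ij}{1-\mathrm ij},\qquad j\in\mathbb Z.$$

It satisfies $H(0)=T$ and $H(-j)=\overline{H(j)}$.

**Lemma 4.** *We have $0\le\operatorname{Re}H(j)\le2T\omega(j)$ for all $j$, and $\omega(j)/4\le\operatorname{Im}H(j)\le4\omega(j)$ for $j\ge1$.*

**Proof.** For $j\ge1$,

$$0\le\operatorname{Re}H(j)=\frac12\log\frac{M^2+j^2}{1+j^2}\le\min\Big\{T,\frac{M^2}{2j^2}\Big\},$$

$$\operatorname{Im}H(j)=\arctan\frac{j(M-1)}{M+j^2}\le\min\Big\{\frac\pi2,\frac Mj\Big\}.$$

The upper bounds follow because $\omega(j)\ge\frac12\min\{1,M/j\}$. The argument of the arctangent is at least $(M-1)/(M+j)\ge\omega(j)/2$, which gives the lower bound. $\square$

Put $\varphi_r=\eta_r-\mathrm i(\gamma/T)\xi_r$. Define a real symmetric bilinear form $\Gamma$ on $W$ by

$$\Gamma(w,w')=\frac\gamma T\operatorname{Re}\big[\overline{\varphi_r(w)}\,\varphi_t(w')H(t-r)\big],\qquad w\in F_r,\ w'\in F_t.$$

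For $w\in F_r$ and $w'\in F_t$ with $t\ge r$, set

$$\langle w,w'\rangle=\begin{cases}w\cdot w',&t=r,\\ \Gamma(w,w')-\chi_r\,(w\cdot G_5^r)\,\psi_{r+1}(w'),&t=r+1,\\ \Gamma(w,w'),&t\ge r+2,\end{cases} \tag{14}$$

where

$$\chi_r=\frac{\theta_r|v^r|^2+\Gamma(G_5^r,v^r)}{\rho|G_5^r|^2}.$$

Extend (14) by symmetry and bilinearity. The choice of $\chi_r$ gives $\langle G_5^r,v^r\rangle=-\theta_r|v^r|^2$. Together with (13), this yields

$$\langle G_6^r,U_5^r\rangle=0,\qquad\langle v^r,U_6^r\rangle=0,\qquad\langle G_6^r,U_6^r\rangle=\theta_r|v^r|^2\ge\frac1{50}. \tag{15}$$

By Lemma 4, $|\Gamma(w,w')|=O(\gamma\omega(t-r))|w||w'|$. In particular, for $w\in F_r$ and $w'\in F_{r+1}$,

$$\langle w,w'\rangle=-\frac{(w\cdot G_5^r)\,\psi_{r+1}(w')}{\rho(1+\theta_r)}+O(\gamma)|w||w'|. \tag{16}$$

**Lemma 5.** *If $\gamma$ is sufficiently small, then (14) is an inner product. Its norm $\|\cdot\|$ and its values satisfy the following bounds.*

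*(i) If $w=\sum_rw^r$ with $w^r\in F_r$, then $\|w\|^2\le2|w|^2+\big(\sum_r|\varphi_r(w^r)|\big)^2$.*

*(ii) If $w\in F_r$ and $w'\in F_t$, then $|\langle w,w'\rangle|=O(\omega(t-r))|w||w'|$.*

*(iii) If $t\ne r$ and $0\le i\le5$, then*

$$\operatorname{sign}(t-r)\,\langle G_i^r,U_4^t\rangle\ge\frac{\gamma^2\omega(t-r)}{200\,T^2}.$$

**Proof.** The integral formula for $H$ gives

$$\Gamma(w,w)=\frac\gamma T\int_0^\infty\Big|\sum_r\varphi_r(w^r)e^{\mathrm ir\tau}\Big|^2\frac{e^{-\tau}-e^{-M\tau}}\tau\,d\tau.$$

This lies between $0$ and $\gamma\big(\sum_r|\varphi_r(w^r)|\big)^2$.

The form $\langle\cdot,\cdot\rangle-\Gamma$ is block tridiagonal, with diagonal blocks $I+O(\gamma)$. By (16), its off-diagonal blocks have norm at most $4.6\cdot0.034/0.9+O(\gamma)$, which is below $0.2$ for small $\gamma$. Hence

$$\tfrac12|w|^2\le\langle w,w\rangle-\Gamma(w,w)\le2|w|^2.$$

This proves positive definiteness and (i). Part (ii) follows from (14), (16) and the bound on $\Gamma$.

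For (iii), the correction term in (14) vanishes when either argument is one of the vectors $U_4^t$. Therefore

$$\langle G_i^r,U_4^t\rangle=\frac{\gamma^2}{T^2}\Big[\eta_r(G_i^r)\operatorname{Im}H(t-r)+\frac\gamma T\xi_r(G_i^r)\operatorname{Re}H(t-r)\Big].$$

The first term in brackets has the sign of $t-r$ and modulus at least $\omega(t-r)/100$. The second has modulus at most $4\gamma\omega(t-r)$. It suffices to take $\gamma\le1/800$. $\square$

We impose two more requirements on $\gamma$. For $0\le j\le4$, formulas (13), (15) and (16) give

$$\frac{\langle\rho G_j^{r+1},U_5^r\rangle}{\langle G_5^r,U_5^r\rangle}=-\frac{\psi_{r+1}(G_j^{r+1})}{1+\theta_r}+O(\gamma),$$

$$\frac{\langle\rho G_j^{r+1},U_6^r\rangle}{\langle G_6^r,U_6^r\rangle}=\frac{G_j^{r+1}\cdot U_0^{r+1}}{30}-\psi_{r+1}(G_j^{r+1})+O(\gamma).$$

By Lemma 3, both ratios are at most $0.36+O(\gamma)$.

Next, let $G$ be any of the vectors $\rho^rG_i^r$ other than $G_0^0$, and let $w,w'$ be its components in $F_0,F_1$. Lemma 3 and (13) give $w\cdot U_0^0\le4.7$ and $|\psi_1(w')|\le\rho(1+\theta_0)$. Thus $\langle G,U_0^0\rangle\le9.3+O(\gamma)$.

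We now fix $\gamma$ so small that Lemma 5 holds, both ratios are at most $0.45$, and

$$\langle G,U_0^0\rangle\le10\quad\text{for all these vectors }G. \tag{17}$$

The trajectory has indices $0,\dots,7J+4$. Starting from $x_0=0$ and $f_0=0$, define

$$g_{7r+i}=\rho^rG_i^r,\qquad s_{7r+i}=-\rho^rh_iU_i^r,\qquad x_{k+1}=x_k+s_k,\qquad f_{k+1}=f_k-\Delta_k, \tag{18}$$

where

$$(h_5,h_6,h_0,h_1,h_2,h_3)=(K^5,K^4,K^3,K^2,K,1),\qquad h_4=\Lambda T^2.$$

The steps $s_{7r+4}$ are called *long*, and the others *short*. The decreases are

$$\Delta_{7r+4}=D\rho^{2r},\qquad\Delta_k=-\tfrac12\langle g_k,s_k\rangle\quad\text{for short steps}. \tag{19}$$

The long steps divide the trajectory into *clusters*. Cluster $r$ consists of the nonnegative indices from $7r-2$ to $7r+4$.

### 3.3. Convergence Analysis

Our aim is the estimate

$$\|g_i-g_j\|^2+\frac{\|x_i-x_j\|^2}{MT^2}\le L_1\min\{E_{ij},E_{ji}\} \tag{20}$$

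for an absolute constant $L_1\ge1$. For $i<j$, we have

$$E_{ij}=\sum_{l=i}^{j-1}\big(-\langle g_i,s_l\rangle-\Delta_l\big),\qquad E_{ji}=\sum_{l=i}^{j-1}\big(\Delta_l+\langle g_j,s_l\rangle\big). \tag{21}$$

**Lemma 6.** *The constant $K$ can be fixed so that (20) holds whenever $i<j$ lie in the same cluster.*

**Proof.** Suppose that both indices lie in cluster $r$.

If $i=7r+3$, then $j=i+1$ and $E_{ij}=E_{ji}=\rho^{2r}m^2/2$, where $m$ is the number in (9) for $p^r$. Lemma 3(ii) gives (20), however small $m$ is.

Otherwise, let $h\ge1$ be the multiplier of step $i$ in (18). Lemma 3 and (15) give $\Delta_i\ge h\rho^{2r}/100$. The first term in the sum for $E_{ij}$ equals $\Delta_i$. There are at most five other terms, each of modulus $O(h\rho^{2r}/K)$. Fix $K$ so large that $E_{ij}\ge\Delta_i/2$.

For $i\le l<j$, Lemma 3(iii), (15) and the choice of $\gamma$ give

$$-\langle g_j,s_l\rangle\le0.45\,\big(-\langle g_l,s_l\rangle\big)=0.9\Delta_l.$$

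Hence $E_{ji}\ge\Delta_i/10$. Since the left side of (20) is $O(\rho^{2r})$, the claim follows. $\square$

**Lemma 7.** *The constants $D$ and $\Lambda$ can be fixed so that (20) holds whenever $i<j$ lie in different clusters.*

**Proof.** Let $g$ be any gradient of cluster $r$. Lemma 5(ii) provides a constant $A$ such that

$$\sum_l|\langle g,s_l\rangle|\le A\rho^{r+t}\omega(t-r),\qquad\sum_l\Delta_l\le A\rho^{2t}, \tag{22}$$

where the sums run over the short steps of cluster $t$. Here we used that a unit shift of its argument changes $\omega$ by at most a factor of two.

Put $\gamma_1=\gamma^2/400$. We claim that the long steps satisfy

$$-\langle g,s_{7t+4}\rangle\ge\gamma_1\Lambda\rho^{r+t}\omega(t-r)\quad(t\ge r),\qquad\langle g,s_{7t+4}\rangle\ge0\quad(t<r). \tag{23}$$

There are three kinds of gradient to check.

- For $g=\rho^rG_a^r$ with $a\le4$, use Lemma 5(iii) if $t\ne r$ and Lemma 3(iii) if $t=r$.
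- For $g=\rho^{r-1}G_5^{r-1}$, use Lemma 5(iii) if $t\ne r-1$. If $t=r-1$, the inner product is zero.
- The remaining gradient is $g_{7r-1}=g_{7r-2}+(1+\theta_{r-1})g_{7r}$, and it inherits both inequalities.

Fix $D=2A+30$ and $\Lambda=(D+4A+1)/\gamma_1$. Let $i$ lie in cluster $r$ and $j$ in cluster $r'>r$, and put $S=\sum_{t=r}^{r'-1}\rho^{2t}$.

We apply (22) and (23) to the sums (21). The bound for the short steps of cluster $r'$ is absorbed by doubling the bound for cluster $r'-1$. Since $\rho^{r'+t}\le\rho^{2t}\le\rho^{r+t}\omega(t-r)$ for $r\le t\le r'$, we obtain

$$E_{ji}\ge(D-2A)S\ge S,\qquad E_{ij}\ge(\gamma_1\Lambda-D-4A)\sum_{t=r}^{r'-1}\rho^{r+t}\omega(t-r)\ge S.$$

It remains to bound the left side of (20). First, $\|g_i-g_j\|^2=O(\rho^{2r})=O(S)$.

Next, $w=x_j-x_i$ is the sum of $-\Lambda T^2\sum_{t=r}^{r'-1}\rho^tU_4^t$ and of short steps. The short steps contribute a component of norm $O(\rho^t)$ in $F_t$ for $r-1\le t\le r'$, and nothing elsewhere. Since $|\varphi_t(U_4^t)|=\gamma/T$, Lemma 5(i) gives

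$$\|w\|^2=O(T^4S)+O(T^2)\Big(\sum_{t=r}^{r'-1}\rho^t\Big)^2.$$

The square of the last sum is at most $2S/(1-\rho)\le4MS$, and $T^2\le M$. Thus $\|w\|^2=O(MT^2S)$, which proves (20). $\square$

Finally, we lengthen the first step: replace $x_0$ by $x_0+MU_0^0$ and $f_0$ by $f_0+15M$, and leave all other points and values unchanged. This preserves (19). Its only purpose is to make the long steps acceptable in (4).

**Lemma 8.** *The modified data satisfy (20) with $L_0=2L_1$ in place of $L_1$, and $z_k\le0$ for every step. If $M$ exceeds an absolute constant, then every step satisfies (4) for all $0<\delta\le1/2$ and $\sigma\ge0$.*

**Proof.** For $j\ge1$, the modification increases $E_{0j}$ by $15M$. By (17), it increases $E_{j0}$ by at least $5M$. The new value of $\|x_0-x_j\|^2$ is at most twice the old value plus $2M^2$. This proves the first claim.

By Lemma 3(i) and (15), $\langle g_{k+1},s_k\rangle=0$ at every step. Hence $z_k=0$ for short steps, and

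$$z_{7r+4}\le\rho^{2r}(2D-3\Lambda T^2)<0.$$

The second condition in (4) also follows. The first condition holds for short steps by (19), because $C_k\ge f_k$. For $k=7r+4$, we have

$$C_k-f_k=\frac1{k+1}\sum_{l<k}(l+1)\Delta_l\ge\rho^{2r}\,\frac{15M+r^2}{7r+5}\ge\rho^{2r}\sqrt M.$$

On the other hand, $-\langle g_k,s_k\rangle=O(T^2\rho^{2r})$. So the long steps satisfy (4) for large $M$. $\square$

**Theorem 1.** *There are absolute constants $\kappa_0$ and $C_*$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, let $N\ge1$, and put $n=3(N+\lceil\kappa\rceil+1)$. For every secant rule there exist $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$ and a starting point such that the run with exact line searches satisfies (5).*

*Moreover, for $k<N$, this run has $y_k^*=y_k$ and satisfies (4) for all $0<\delta\le1/2$ and $\sigma\ge0$.*

**Proof.** Define $M$ by $L_0^2M\log^2M=\kappa$, with $\kappa_0$ large enough for Lemma 8. Put $J=N+\lceil\kappa\rceil$. Multiply all gradients and function values by $L/L_0$. By Lemma 8, the scaled data satisfy (8) for every choice of admissible $p^0,\dots,p^J$.

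We choose these vectors by consulting the rule. If the rule is undefined or violates (7) on a record that we present, assign to that record the direction

$$-g_{k+1}+\frac{g_{k+1}^T\hat y_k}{s_k^T\hat y_k}\,s_k, \tag{24}$$

which satisfies (7). This does not change any actual run of the rule.

Every triple $(g_{k+1},s_k,g_k)$ lies in one space $F_r$ or in one plane $\operatorname{Span}\{G_5^r,v^r\}$. On $F_r$, the inner product is the dot product. On that plane, it is determined by $|G_5^r|$, $|v^r|$ and $\langle G_5^r,v^r\rangle=-\theta_r|v^r|^2$. Consequently, the record at iteration $7r+2$ depends only on $p^0,\dots,p^{r-1}$ and on the fixed parameters.

Apply the rule to this record, and insert its coefficients in (6). The resulting vector lies in $F_r$. By (7) and $z_{7r+2}=0$, it is a positive multiple of $-p$ for an admissible $p$. Set $p^r=p$. This defines $p^0,\dots,p^J$ successively, and only afterwards do we form the inner product (14).

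Identify $W$ isometrically with $\mathbb R^n$, and let $f$ be given by Lemma 2. We show by induction that the rule, started at $x_0$, follows our trajectory. The step $s_0$ is a positive multiple of $-g_0$. Suppose that the run has followed the trajectory up to $x_k$ with $k\ge1$. Then $\hat y_{k-1}=y_{k-1}$.

- If $k\equiv3\pmod7$, then $d_k$ is a positive multiple of $s_k$ by the choice of $p^r$.
- If $k\equiv1,2,4,5\pmod7$, then Lemma 3(i) shows that $\Omega_k$ is a plane containing $s_k$, and that $s_k$ satisfies (7).
- If $k=7r+6$ or $k=7r+7$, then $\Omega_k=\operatorname{Span}\{G_5^r,v^r\}$ contains $s_k$. The vector $y_{k-1}$ is parallel to $v^r$ or to $U_6^r$, respectively. By (15), $s_k$ satisfies (7).

In every case, $d_k$ is a positive multiple of $s_k$. Since $\langle g_{k+1},s_k\rangle=0$ and $f$ is strongly convex, the exact line search returns $x_{k+1}$.

It remains to compare function values. Ratios are unaffected by scaling, so we use the unscaled values. Let $f_{\rm end}=f_{7J+4}$. By (19), (22) and $1-\rho^2\le2/M$,

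$$f_0-f_{\rm end}\le15M+\frac{2D}{1-\rho^2}\le\frac{3D}{1-\rho^2}.$$

For $k\le N$, the long steps of blocks $k,\dots,J-1$ all come after $x_k$, and $J-k\ge M$. Therefore

$$f_k-f_{\rm end}\ge\frac{D\rho^{2k}(1-e^{-2})}{1-\rho^2}.$$

Since $f^*\le f_{\rm end}$, it follows that

$$\frac{f_k-f^*}{f_0-f^*}\ge\frac{f_k-f_{\rm end}}{f_0-f_{\rm end}}\ge\frac14e^{-2k/M}.$$

Finally, $1/M\le L_0^2\log^2\kappa/\kappa$, so (5) holds with $C_*=2L_0^2$. The remaining assertions follow from Lemma 8. $\square$

The next theorem shows that a very simple rule nearly attains this bound.

**Theorem 2.** *The formula*

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T\hat y_k}{\|\hat y_k\|^2}\,\hat y_k \tag{25}$$

*defines a secant rule. It solves (2) for a positive definite matrix with $B_{k+1}s_k=\hat y_k$. With exact line searches, on every $f\in\mathcal F_{\mu,L}$ it satisfies*

$$f_k-f^*\le2\Big(1+\frac1\kappa\Big)^{-k}(f_0-f^*).$$

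**Proof.** Take for $B_{k+1}^{-1}$ the memoryless Davidon–Fletcher–Powell matrix

$$I-\frac{\hat y_k\hat y_k^T}{\|\hat y_k\|^2}+\frac{s_ks_k^T}{s_k^T\hat y_k}.$$

It is positive definite because $s_k^T\hat y_k>0$, and it maps $\hat y_k$ to $s_k$. Since $g_{k+1}^Ts_k=0$, direction (25) equals $-B_{k+1}^{-1}g_{k+1}$. It also lies in $\Omega_{k+1}$. This proves the first two claims.

Assume that the minimizer has not been reached. Put $e_k=f_k-f^*$ and $\pi_k=-g_k^Td_k/\|d_k\|>0$. Then

$$\frac{\pi_{k+1}^2}{\|g_{k+1}\|^2}=1-\cos^2(g_{k+1},\hat y_k)\ge\cos^2(s_k,\hat y_k)\ge\cos^2(s_k,y_k)=\frac{\pi_k^2}{\|y_k\|^2}.$$

The first inequality uses $g_{k+1}\perp s_k$. The second holds because $s_k^Ty_k>0$ and $\hat y_k-y_k$ is a nonnegative multiple of $s_k$.

Smooth convexity and exact line search give $e_k-e_{k+1}\ge\|y_k\|^2/(2L)$. Strong convexity gives $\|g_{k+1}\|^2\ge2\mu e_{k+1}$. With the weighted arithmetic–geometric mean inequality, we obtain

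$$\frac{e_k}{e_{k+1}}\ge1+\frac1\kappa\frac{\pi_k^2}{\pi_{k+1}^2}\ge\Big(1+\frac1\kappa\Big)\Big(\frac{\pi_k^2}{\pi_{k+1}^2}\Big)^{1/(\kappa+1)}.$$

Multiply these inequalities, and use $\pi_0^2\ge2\mu e_0$ and $\pi_k^2\le2Le_0$. This gives $e_k\le\kappa^{1/(\kappa+1)}(1+1/\kappa)^{-k}e_0$. Since $\kappa^{1/(\kappa+1)}\le2$, the proof is complete. $\square$

## 4. Applications

### 4.1. Iteration Complexity

For $0<\varepsilon<1/4$, let $N(\kappa,\varepsilon)$ be the least $N$ for which some secant rule with exact line searches guarantees $f_N-f^*\le\varepsilon(f_0-f^*)$ on $\mathcal F_{\mu,L}$, from every starting point and in every dimension. Theorems 1 and 2 give the following bounds.

**Corollary 1.** *For $\kappa\ge\kappa_0$,*

$$\frac{\kappa}{C_*\log^2\kappa}\log\frac1{4\varepsilon}\le N(\kappa,\varepsilon)\le\Big\lceil(\kappa+1)\log\frac2\varepsilon\Big\rceil.$$

There is also a consequence for smooth convex minimization. For large $N$, take $\kappa=N\log^2N$ in Theorem 1, and use $f_0-f^*\ge\mu\|x_0-x^*\|^2/2$, where $x^*$ is the minimizer. For every secant rule we obtain an $L$-smooth convex function on which

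$$f_N-f^*\ge\frac{c\,L\|x_0-x^*\|^2}{N\log^2N},$$

with an absolute constant $c>0$. Hence no secant rule has a dimension-independent rate $O(N^{-a})$ with $a>1$.

### 4.2. The DSCG Algorithm

DSCG minimizes a positive definite model whenever its safeguard

$$\zeta_1\le\frac{s_k^Ty_k}{\|s_k\|^2}\le\frac{\|y_k^*\|^2}{s_k^Ty_k^*}\le\zeta_2 \tag{26}$$

holds; this is condition (17) of [4]. By a *variant of DSCG* we mean a method that, whenever (26) holds, minimizes a model as in Lemma 1, chosen deterministically from the record. This allows any curvature estimates and any policy for switching between the two- and three-dimensional subspaces.

**Corollary 2.** *Let $\zeta_1\le\mu$, $L\le\zeta_2$, $\kappa\ge\kappa_0$ and $\delta\le1/2$. Suppose that DSCG or a variant guarantees*

$$f_k-f^*\le R\,\vartheta^k(f_0-f^*)$$

*on $\mathcal F_{\mu,L}$, with $R$ and $\vartheta$ independent of the function, the starting point and the dimension. Then*

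$$\vartheta\ge1-\frac{C_*\log^2\kappa}{\kappa}.$$

*This holds even if the guarantee is required only for steps that satisfy (4) and are also exact line minimizers.*

**Proof.** Replace the direction by (24) whenever (26) fails. This gives a secant rule, to which we apply Theorem 1.

Along the resulting run, $y_k^*=y_k$, and every $f\in\mathcal F_{\mu,L}$ satisfies

$$\mu\le\frac{s_k^Ty_k}{\|s_k\|^2}\le\frac{\|y_k\|^2}{s_k^Ty_k}\le L.$$

So (26) always holds, and the replacement is never used. The steps satisfy (4), and the acceleration strategy of [4] leaves an exact line minimizer unchanged. Thus we have a run of the original method. Let $N\to\infty$ in (5) with $k=N$, and use $e^{-a}\ge1-a$. $\square$

## 5. Conclusions and Discussion

Under exact line search, the best dimension-independent complexity of secant rules on $\operatorname{Span}\{g_{k+1},s_k,g_k\}$ lies between the orders $\kappa/\log^2\kappa$ and $\kappa$ per digit of accuracy. Within this class, better curvature estimates can improve on the elementary formula (25) by at most a factor $O(\log^2\kappa)$ in the worst case. Whether that factor can be removed remains open.

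The lower bound is asymptotic, and its constants are large. It does not cover randomized rules, or rules that use older vectors or line search trial points to compute their coefficients. It also does not cover restarts or truncations that violate (7) along the constructed run. The constructed steps satisfy the nonmonotone conditions (4), but the long steps do not satisfy a monotone Armijo condition with a constant independent of $\kappa$. Any method that attains the accelerated rate on this subspace must therefore leave the class of Definition 1 or give up exact line search.
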